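# Bounding the Distortion of Time Series Sketches Using Dilations

Claude

*Autonomous unpublished manuscript*

## Abstract

Long time series are often searched through short random sketches of their windows. Indyk, Koudas and Muthukrishnan obtain the sketch of any window by adding the sketches of two overlapping subwindows. Their main theorem bounds the resulting distortion of squared distances by 1 − ε below and 2(1 + ε) above.

We give a short, self-contained proof for suitably scaled Gaussian sketches, the model used in their argument. For N vectors, 0 < ε < 1/2 and sketch size at least 9ε⁻² log₂ N, the bounds hold for all pairs simultaneously with probability greater than 1/2. One change of variables controls both tails. The proof needs neither the Johnson–Lindenstrauss lemma nor a moment generating function.

We also prove the theorem for suitably scaled sketches made from random unit vectors, by a standard moment argument. Finally, we show that for Gaussian sketches the all-pairs statement can fail if the logarithm is taken to be natural.

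## 1 Introduction

Network logs, price histories and sensor records can run to many millions of values. Finding a recurring pattern in such data requires comparing many windows of many lengths. Indyk, Koudas and Muthukrishnan [10] reduce this cost by storing random projections, called *sketches*, only for windows whose length is a power of two. Any other window is covered by two stored ones, whose sketches are added. Their approximation guarantees for relaxed periods and average trends rest on one result, Theorem 5.1 of [10], which says that this sum still reflects distances.

Their proof uses stochastic dominance to reduce the theorem to the Johnson–Lindenstrauss lemma [12], which is quoted. The simplest proofs of that lemma known to us apply Chernoff's method to each tail of a chi-square variable.

In this paper we prove the theorem for Gaussian sketches directly. The sphere of radius √k divides ℝᵏ into two parts. Sketches that are too long form a dilate of the outer part, and sketches that are too short form a dilate of the inner part. Each dilation multiplies the Gaussian measure of its part by an exponentially small factor. The two parts have total measure 1, so this factor bounds the whole failure probability.

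Section 2 defines the sketches, and Section 3 recalls the standard argument. Section 4 contains the complete new proof. Section 5, which that proof does not use, deals with normalization and the base of the logarithm. Section 6 discusses related work, and Section 7 concludes.

## 2 Definitions

Let m be a power of two and let m < ℓ < 2m. For x ∈ ℝ^ℓ, write x′ for its first m coordinates and x″ for its last m coordinates. All norms are Euclidean.

**Definition 1** *Let A and B be independent k × m matrices with independent N(0,1) entries. The* Gaussian sketch *of x is*

$$S'(x)=\frac{Ax'+Bx''}{\sqrt k}.$$

The factor 1/√k is left implicit in [10]; see Section 5.1. Put σ(x)² = ‖x′‖² + ‖x″‖². Every coordinate of x is counted once or twice, so

$$\|x\|^2\le\sigma(x)^2\le 2\|x\|^2. \tag{1}$$

**Example 2.1** If ℓ = 5 and m = 4, then σ(x)² = x₁² + 2x₂² + 2x₃² + 2x₄² + x₅². ∎

**Definition 2** *A pair u, w ∈ ℝ^ℓ is* preserved *if*

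$$(1-\epsilon)\|u-w\|^2\le\|S'(u)-S'(w)\|^2\le 2(1+\epsilon)\|u-w\|^2 .$$

When ℓ = m, a single stored sketch is used. Our proofs of Theorems 4.1 and 5.1 cover this case on setting x″ = 0, and the factor 2 then disappears.

## 3 The Standard Approach

The shortest route we know from the literature first reduces the theorem to the concentration of ‖g‖², for a standard Gaussian vector g ∈ ℝᵏ. It then continues as in [3, 6, 8, 11]:

1. Evaluate E exp(λg₁²) by a change of variables in a Gaussian integral.
2. Use independence to obtain E exp(λ‖g‖²).
3. Apply Markov's inequality.
4. Optimize λ, once for each tail.
5. Estimate the logarithms in the two exponents, and add the two bounds.

We will make the change of variables on the failure event itself. Steps 2, 3 and 4 then disappear, and no integral against the Gaussian density has to be evaluated.

## 4 Dilation Approach

We first bound the length of a Gaussian vector and then apply the bound to sketches.

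### 4.1 Length of a Gaussian Vector

**Lemma 4.1** *If g is a standard Gaussian vector in ℝᵏ and 0 < ε < 1, then*

$$\Pr\Big[\,\big|\|g\|^2-k\big|>\epsilon k\,\Big]\le \exp\Big(-\frac{k\epsilon^2}{4(1+\epsilon)}\Big).$$

**Proof.** Let γ be the law of g; its density is proportional to exp(−‖z‖²/2). For δ = ±ε, let H_δ = {z : δ‖z‖² > δk}. These two sets are the outside and the inside of the sphere of radius √k. The event in question is the union of their dilates √(1+δ)·H_δ. Substituting √(1+δ)·z for the variable of integration gives

$$\gamma\big(\sqrt{1+\delta}\,H_\delta\big)=(1+\delta)^{k/2}\int_{H_\delta}e^{-\delta\|z\|^2/2}\,d\gamma(z)\le e^{-\frac k2(\delta-\ln(1+\delta))}\,\gamma(H_\delta).$$

For either sign,

$$\delta-\ln(1+\delta)=\int_0^\delta\frac{s\,ds}{1+s}\ge\frac{\epsilon^2}{2(1+\epsilon)}.$$

Now add the two cases, using γ(H_ε) + γ(H_{−ε}) = 1. ∎

### 4.2 Sketches of Arbitrary Windows

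We can now prove Theorem 5.1 of [10], in its all-pairs form.

**Theorem 4.1** *Let L be a set of N ≥ 2 vectors in ℝ^ℓ, let 0 < ε < 1/2, and let k ≥ 9ε⁻² log₂ N. With probability greater than 1/2, the Gaussian sketch preserves all pairs in L simultaneously.*

**Proof.** Fix distinct u, w ∈ L and put x = u − w. The coordinates of S′(u) − S′(w) = S′(x) are independent. Each is a sum of independent centered normal variables with total variance σ(x)²/k. Hence S′(x) = σ(x)g/√k for a standard Gaussian vector g. By Lemma 4.1 and (1),

$$(1-\epsilon)\|x\|^2\le(1-\epsilon)\sigma(x)^2\le\|S'(x)\|^2\le(1+\epsilon)\sigma(x)^2\le2(1+\epsilon)\|x\|^2,$$

except with probability at most exp(−kε²/6). Since ln 2 < 3/4, we have kε² ≥ 12 ln N, so this probability is at most 1/N². There are fewer than N²/2 pairs, and the union bound finishes the proof. ∎

Larger sketches give higher confidence. For any k, the same proof bounds the probability that some pair fails by

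$$\binom N2\exp\Big(-\frac{k\epsilon^2}{4(1+\epsilon)}\Big). \tag{2}$$

### 4.3 Comparison with the Standard Approach

Lemma 4.1 has the usual Chernoff exponent. Its proof keeps only the substitution of Step 1 and the logarithm estimate of Step 5, each made once for both signs.

It also avoids the factor 2 that normally comes from adding two tails, which is why the constant 9 requires no extra work. The familiar two-sided bound 2 exp(−k(ε²/4 − ε³/6)) does not suffice: for N = 4 and ε near 1/2, it bounds the total failure probability only by about 0.6. The standard approach does reach the constant 9, but it needs finer numerical estimates, such as those in Section 5.2.

## 5 Implementation Issues

The statement in [10] leaves three matters open to interpretation: the scale of the sketch, the distribution of its rows, and the base of the logarithm. We settle each of them.

### 5.1 Scaling

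The construction in [10] normalizes each random row to length 1, whereas the proof there treats the entries as independent N(0,1) variables. Both versions need a scale factor. For instance, unscaled unit rows give an expected squared sketch length of (k/m)σ(x)² ≤ (2k/m)‖x‖². By Markov's inequality, the lower bound for a distinct pair then holds with probability less than 1/2 once m ≥ 8k.

The factors that make the expectation equal to σ(x)² are 1/√k for Gaussian rows and √(m/k) for unit rows. They are fixed in advance and cost nothing to apply.

### 5.2 Sketches from Unit Vectors

Define the *spherical sketch* by S′(x) = √(m/k)(Ax′ + Bx″), where the 2k rows of A and B are independent uniform unit vectors in ℝᵐ. The theorem holds for this version too. The proof uses the moment comparison method of Achlioptas [1], and we claim no simplification here.

**Theorem 5.1** *Under the assumptions of Theorem 4.1, the spherical sketch also preserves all pairs in L with probability greater than 1/2.*

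**Proof.** Fix x ≠ 0. Then ‖S′(x)‖²/σ(x)² is the mean of k independent copies of X², where

$$X=\sqrt m\,\big(\langle\theta,x'\rangle+\langle\theta',x''\rangle\big)/\sigma(x)$$

and θ, θ′ are independent uniform unit vectors.

A standard Gaussian vector in ℝᵐ can be written as Rθ, with R independent of θ and E R² = m. Jensen's inequality gives E R²ʲ ≥ mʲ. Thus every even moment of √m⟨θ,y⟩ is at most the corresponding moment of N(0,‖y‖²), with equality for the second moment. The odd moments vanish. Expanding X²ʲ binomially, we obtain E X² = 1 and E X²ʲ ≤ E G²ʲ for all j, where G is N(0,1).

Set λ = ε/3 < 1/6. Comparing power series term by term,

$$\mathrm E\,e^{\lambda(X^2-1)}\le\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}=\exp\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le e^{\lambda^2+2\lambda^3}\le e^{4\lambda^2/3}.$$

For the other tail, note that 1 − X² is at most 1, has mean 0, and has second moment at most 2. Taylor's theorem gives eᵗ ≤ 1 + t + e^λ t²/2 for t ≤ λ. Therefore

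$$\mathrm E\,e^{\lambda(1-X^2)}\le1+e^\lambda\lambda^2\le e^{4\lambda^2/3}.$$

By independence and Markov's inequality, the mean of the k copies exceeds 1 + ε with probability at most

$$e^{k(4\lambda^2/3-\lambda\epsilon)}=e^{-5k\epsilon^2/27}\le N^{-7/3},$$

where we used ln 2 < 5/7. The same bound holds for the mean falling below 1 − ε. By (1) and the union bound, some pair fails with probability at most (N − 1)N^(−4/3). This expression is largest at N = 4, where its cube is 27/256 < 1/8. ∎

### 5.3 The Base of the Logarithm

Suppose now that we only have k ≥ 9ε⁻² ln N. If the theorem of [10] is read as a statement about one pair at a time, it remains true for both sketches. Indeed, Var(X²) ≤ 2 in both models, so by Chebyshev's inequality a given pair fails with probability at most 2/(kε²) ≤ 2/(9 ln 2) < 1/3.

For the Gaussian sketch, (2) also gives the all-pairs statement with this smaller k when ε ≤ 1/8. It cannot be extended to the whole range ε < 1/2, so our use of base 2 does not weaken a true statement.

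**Theorem 5.2** *Let ε = 0.49 and k = ⌈9ε⁻² ln N⌉. There are sets of N vectors, of length growing with N, for which the probability that the Gaussian sketch preserves all pairs tends to 0 as N → ∞.*

**Proof.** We use two standard estimates as k → ∞.

- For fixed s > 1, Cramér's theorem [7] gives Pr[‖g‖² ≥ sk] = exp(−k(s − 1 − ln s)/2 + o(k)).
- For fixed 0 < c < 1 and a uniform unit vector θ ∈ ℝᵏ, we have Pr[θ₁ ≤ −c] = (1 − c²)^(k/2+o(k)). This follows from the density of θ₁, which is proportional to (1 − t²)^((k−3)/2).

Take m > N and ℓ = m + 1, and let L = {e₂, …, e_{N+1}}. These coordinate vectors lie in the overlap of the two subwindows. Their sketches are therefore √(2/k)·gᵢ, where the gᵢ are independent standard Gaussian vectors.

Call i *long* if ‖gᵢ‖² ≥ 5k/4. For large N we have N ≥ exp(0.0266k), and each index is long independently with probability at least exp(−0.0135k). So, with probability tending to 1, at least exp(0.013k) indices are long.

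Condition on lengths for which this happens. The directions θᵢ of the gᵢ remain independent and uniform. For large k, each event ⟨θᵢ,θⱼ⟩ ≤ −1/5 has probability at least exp(−0.021k). By rotation invariance, these events are pairwise independent. The number that occur among long indices thus has mean at least exp(0.005k)/4, and its variance is at most its mean. By Chebyshev's inequality, one occurs with probability tending to 1.

For that pair, ‖gᵢ − gⱼ‖² ≥ (5k/4)(2 + 2/5) = 3k. The squared distance between the sketches is then at least 6, while the permitted value is 2(1 + ε)·2 = 5.96. ∎

## 6 Related Work

The sketch, the theorem and the variance calculation behind (1) are due to Indyk, Koudas and Muthukrishnan [10]. Random projection goes back to Johnson and Lindenstrauss [12]. Elementary analyses were given by Indyk and Motwani [11], by Dasgupta and Gupta [6] and, for discrete entries, by Achlioptas [1]. Barvinok's notes [3] contain a concise Laplace transform treatment of the Gaussian case. More recently, Garivier and Pilliat [8] gave a short Chernoff argument for sub-Gaussian entries, and Li [13] gave a unified one through a Hanson–Wright inequality. These last two cover more distributions than Lemma 4.1 does.

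Bounding a tail by comparing two densities is a classical idea. Banaszczyk [2] compares a Gaussian with a dilate of itself to bound tails on lattices. The work closest to Lemma 4.1 is Chen's likelihood ratio method [4, 5], which recovers Chernoff bounds with improved prefactors and treats the gamma family. Each one-sided estimate in our lemma can be viewed as an instance of that method. Finer bounds on gamma tails are also known [9].

We therefore claim neither change of measure nor the tail inequality as new. Our contribution is the arrangement of the proof: both failure regions are mapped to complementary sides of one sphere, so that one calculation yields the sketching theorem with its stated constant. We have not seen this arrangement in proofs of that theorem or of the Johnson–Lindenstrauss lemma.

## 7 Concluding Remarks

For Gaussian sketches, the distortion theorem of [10] follows from a variance calculation, one dilation estimate and a union bound. The dilation uses the exact form of the Gaussian density, and for unit rows we relied on moments instead. It would be interesting to find an equally short argument that covers both.
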